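# The critical ensemble size and the minimax error of ensemble value estimation in reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Value estimation; Ensemble size; Minimax mean square error; Order statistics

## Abstract

Many reinforcement learning (RL) methods control estimation error by combining $n$ critics in the Bellman target. They are usually compared through the bias and variance of one backup. We determine how small the mean square error (MSE) of the learned value can be made, over all ways of forming targets from the current critics. Each critic has a bias of at most $\lambda$ and an independent error of variance at most $\sigma^2$. The error distribution and the number of states are arbitrary. With $A$ actions, discount $\gamma$ and horizon $H=1/(1-\gamma)$, the answer changes abruptly at $n_*=\ln A/(2\ln(1/\gamma))$. For $n\le n_*$, every method has infinite worst-case MSE. For $n\ge n_*+2$, the minimax MSE is

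$$(1+o(1))\,H^2\Big(\lambda+\sigma\sqrt{\tfrac{\ln A}{2n}}\Big)^2\qquad(H\to\infty),$$

uniformly in the other parameters, and it is no smaller for Gaussian errors. An explicit operation attains this value, and it also attains the minimax loss of the induced non-stationary policy. Scale-free operations, such as the average, the minimum and the median, lose at least a factor of order $H$ in the variance term.

## 1. Introduction

Value-based RL fits a critic to a target that maximizes the previous critic over actions. The maximum favors positive errors, and bootstrapping carries them to earlier states [2]. A common remedy is to train several critics and combine them. The proposed rules include decoupled selection and evaluation [3], averaging [4], minimization [5–7], weighting [8] and the quasi-median [9].

Zhang et al. [1] argue that these rules should be judged by their MSE, which accounts for both bias and variance. They propose the Reinforced Operation (RO), a near-median that resists outliers. For independent uniform errors they compute its MSE in one backup and show that, apart from the common bias, it vanishes as the ensemble grows. For an arbitrary distribution with given mean and variance, they bound only the bias. Other work treats the MSE of a single maximum of means [10,11], and sharp distribution-free bounds on its bias were obtained recently [12].

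Analyses of repeated backups mostly give sufficient conditions for a particular rule. The $L_p$ theory of approximate value iteration needs concentrability coefficients [13]. Sparse sampling avoids any dependence on the number of states by averaging many bounded samples [14]. Medians and quantiles of means have been placed inside Bellman targets [15–17], and in [15,17] the number of groups is logarithmic in the number of states.

This leaves open the question behind [1]. If only the bias and variance of the critics are bounded, how accurate can the learned value be, how many critics are needed, and how should they be combined? To our knowledge, no earlier result gives a necessary ensemble size for all rules or a sharp minimax constant. Our contributions are as follows.

- We find the critical ensemble size. The worst-case MSE can be finite if and only if $n>n_*$ (Theorem 1). The lower bound allows arbitrary targets, different for each critic. With bounded rewards and errors, the optimal MSE is $\sigma^{2\min(1,n/n_*)+o(1)}$ as $\sigma\to0$ (Theorem 2).
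- We find the minimax MSE and policy loss, with their leading constants, for all $n\ge n_*+2$ (Theorem 3). Both are attained by a new rule, the Guarded Huber Operation (GHO). Thus two critics past the threshold, heavy tails cost nothing to first order.
- We characterize the scale-free operations with finite MSE (Theorem 4). Averaging fails for every $n$ when $A\gamma^2\ge1$. RO applied to group averages is order-optimal in this class, but its variance term is larger than that of GHO by a factor of order $H$.

Several ideas come from elsewhere. The tail index at which discounted sums of i.i.d. marks on a tree become unbounded is known [18,19]. That phenomenon underlies Theorem 4(a), and Theorem 1 turns it into an impossibility result for all methods. Our Gaussian lower bound uses the undetectable planted path of Arias-Castro et al. [20]. GHO combines the Huber loss [21] with the optimized certainty equivalent [22]. Its analysis follows Catoni's method of designing an influence function for exponential moments [23] and uses an inequality of Delyon [24]. The gap in Theorem 4 parallels the role of a known variance in mean estimation [25].

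## 2. Preliminaries

A Markov Decision Process (MDP) has a finite state set of any size, $A\ge2$ actions, real mean rewards $r(s,a)$, a transition kernel $P$ and a discount $\gamma\in(0,1)$. Write $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Let $V^*$ and $Q^*$ be the optimal value functions, and let $\pi^*$ be a deterministic optimal policy. Put

$$H=\frac1{1-\gamma},\qquad n_*=\frac{\ln A}{2\ln(1/\gamma)},\qquad \beta=\sqrt{\frac{2\ln A}{n}} .$$

Then $A\gamma^{2n_*}=1$ and $(H-1)\ln A\le 2n_*\le H\ln A$.

We write $x_\pm=\max(\pm x,0)$, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $q_{(1)}\le\dots\le q_{(n)}$ for order statistics. The constants $C$ and $H_0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

### 2.1. Ensemble methods

Starting from $V_0^i=0$, critic $i\in\{1,\dots,n\}$ is fitted at iteration $t$ to its Bellman target, with an error:

$$Q_t^i(s,a)=r(s,a)+\gamma PV_{t-1}^i(s,a)+B_t^i(s,a)+Z_t^i(s,a).\tag{1}$$

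An *ensemble method* reads the table $(Q_t^i(s,a))_{i,a}$ at each state $s$. It returns the next targets $V_t^1(s),\dots,V_t^n(s)$, a value estimate $V_t(s)$ and an action $\pi_t(s)$. These outputs may be any measurable functions of the table. They may also depend on $t$, $s$, $P$, the parameters $(\gamma,\lambda,\sigma)$ and an independent random seed. This covers double estimators, minima over random subsets, softmax targets and independently bootstrapped critics. It does not cover targets that reuse tables from earlier iterations.

**Assumption 1.** The errors $B_t,Z_t$ are adapted to a filtration $(\mathcal F_t)$, and $|B_t^i(s,a)|\le\lambda$. For each $(s,a)$, given $\mathcal F_{t-1}$, the variables $Z_t^1(s,a),\dots,Z_t^n(s,a)$ are independent, with mean zero and variance at most $\sigma^2$, where $\sigma>0$.

The errors need not be identically distributed, and their dependence across states and actions is arbitrary.

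### 2.2. Operations

An *operation* is a coordinatewise nondecreasing map $\Phi:\mathbb R^n\to\mathbb R$ with $\Phi(q+c\mathbf 1)=\Phi(q)+c$. It defines the method with shared target

$$V_t^i(s)=V_t(s)=\max_a\Phi\big(Q_t^1(s,a),\dots,Q_t^n(s,a)\big),$$

where $\pi_t(s)$ is a maximizer. For example, RO returns $q_{(n/2)}$ for even $n$, and $(q_{(\lfloor n/2\rfloor)}+q_{(\lceil n/2\rceil)})/2$ for odd $n\ge3$.

### 2.3. Estimation MSE and policy loss

As in [26], let $\pi^{(t)}$ be the non-stationary policy that plays $\pi_t,\pi_{t-1},\dots,\pi_1$ and then a fixed policy $\pi^{(0)}$. For a given method, define

$$\mathrm{MSE}=\sup\ \limsup_{t\to\infty}\mathbb E\big(V_t(s)-V^*(s)\big)^2,\qquad \mathrm{Loss}=\sup\ \limsup_{t\to\infty}\mathbb E\big[V^*(s)-V^{\pi^{(t)}}(s)\big].$$

The suprema range over all MDPs with the given $A$ and $\gamma$, all states $s$, and all errors satisfying Assumption 1. The infima over ensemble methods are $\mathrm{MSE}^*$ and $\mathrm{Loss}^*$.

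## 3. The proposed method

We first define GHO and show how the error of an operation propagates. We then determine the critical ensemble size and prove that GHO is optimal beyond it.

### 3.1. Guarded Huber Operation

Let $n\ge2$ and $\tau=3\sigma/\beta$. The Huber loss is $h(z)=z^2/2$ for $|z|\le\tau$, and $h(z)=\tau|z|-\tau^2/2$ otherwise. Define

$$J(q)=\frac1n\sum_iq_i-\frac1{n\tau}\min_{m\in\mathbb R}\sum_ih(q_i-m),\qquad G(q)=\min_{2\le k\le n}\Big\{q_{(k)}+4\sigma\frac{n^2}{k^2}\Big\},$$

$$\Phi^{\mathrm{GHO}}(q)=\min\{J(q),G(q)\}-\frac{\sigma\beta}3 .\tag{2}$$

The core $J$ is the average minus a penalty for disagreement, and it determines the leading constant. The guard $G$ is rarely active. It permits a very large output only if at least $n-1$ critics are large. The last term balances the worst overestimation against the worst underestimation. Computing (2) takes one sort and one scalar convex minimization.

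Put $u(z)=z-h(z)/\tau$, so that $u(0)=0$ and $0\le u'\le2$. Then

$$J(q)=\max_m\Big\{m+\frac1n\sum_iu(q_i-m)\Big\}.\tag{3}$$

Hence $J$ is nondecreasing and commutes with translations. The same holds for $G$, so GHO is an operation.

### 3.2. Error propagation under a shared target

Let $\Phi$ be an operation and $W_t(s,a)=\Phi(Z_t(s,a))$. We study adapted processes $D_t$, with deterministic $D_0$, that satisfy one of

$$D_t(s)\le\max_a\{\gamma PD_{t-1}(s,a)+W_t(s,a)\},\tag{4}$$

$$D_t(s)\ge\gamma PD_{t-1}(s,\pi^*(s))+W_t(s,\pi^*(s)).\tag{5}$$

Equation (1) gives $\Phi(Q_t)=Q^*+\gamma P(V_{t-1}-V^*)+\Phi(B_t+Z_t)$, and $|\Phi(B_t+Z_t)-W_t|\le\lambda$. Also $V^{\pi^{(t)}}(s)=(r+\gamma PV^{\pi^{(t-1)}})(s,\pi_t(s))$. Since $H=1+\gamma H$, it follows that

$$\begin{gathered}V_t-V^*-H\lambda\ \text{ and }\ V_t-V^{\pi^{(t)}}-H\lambda\ \text{ satisfy (4)},\\ V_t-V^*+H\lambda\ \text{ satisfies (5)}.\end{gathered}\tag{6}$$

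The hypotheses on $W_t$ in the next two lemmas are required for all $t,s,a$.

**Lemma 1.** *Let $p\ge2$ and $p>2n_*$. Suppose that $\|(W_t)_+\|_p\le w$ and $\|(W_t)_-\|_2\le v$ for all admissible errors. Put $R=w/(A^{-1/p}-\gamma)+Hv$. Then $\sqrt{\mathrm{MSE}}\le H\lambda+R$ and $\mathrm{Loss}\le2H\lambda+R$.*

**Proof.** Under (4), let $N_t=\max_s\|D_t(s)_+\|_p$. Bound the $p$-th power of the maximum by a sum and apply Minkowski's inequality. This gives $N_t\le A^{1/p}(\gamma N_{t-1}+w)$. As $A^{1/p}\gamma<1$, we get $\limsup N_t\le w/(A^{-1/p}-\gamma)$.

Under (5), $N_t'=\max_s\|D_t(s)_-\|_2$ satisfies $N_t'\le\gamma N'_{t-1}+v$, so $\limsup N'_t\le Hv$. Now apply (6). □

Lemma 1 is too crude to give the constant, particularly near the threshold. The next lemma takes the same moment around a shifted origin.

**Lemma 2.** *(a) Let $p=2n_*+1\ge2$ and $y,K>0$, and suppose that $\mathbb E[(y+W_t)_+^p\mid\mathcal F_{t-1}]\le(\gamma K)^p$. Put $b=H(K-y)$. Then (4) implies*

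$$\limsup_t\ \mathbb E\,(D_t(s)-b)_+^2\le K^2(H^{2/p}-1).$$

*(b) Suppose that $W_t\ge Y_t$, where $Y_t$ is adapted, $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge-\mu$ and $\|Y_t\|_2\le v$. Then (5) implies*

$$\limsup_t\|(D_t(s)+H\mu)_-\|_2\le v\sqrt H.$$

**Proof.** (a) Let $U_t=K+(D_t-b)_+$. Since $K-(1-\gamma)b=y$, inequality (4) yields

$$U_t(s)^p\le K^p+\sum_a\big(\gamma P(D_{t-1}-b)(s,a)+y+W_t(s,a)\big)_+^p .$$

Given $\mathcal F_{t-1}$, each positive part in the sum has $L^p$ norm at most

$$\gamma P(D_{t-1}-b)_+(s,a)+\gamma K=\gamma PU_{t-1}(s,a).$$

Let $m_t=\max_s\mathbb EU_t(s)^p$. Jensen's inequality and $A\gamma^p=\gamma$ give $m_t\le K^p+\gamma m_{t-1}$, so $\limsup m_t\le HK^p$. Since $U_t\ge K$, we conclude from

$$\mathbb E(U_t-K)^2\le\mathbb EU_t^2-K^2\le m_t^{2/p}-K^2.$$

(b) Let $P_*$ be the transition matrix of $\pi^*$. Let $\xi_t(s)$ be $Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}]$ evaluated at $(s,\pi^*(s))$. Iterating (5) gives

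$$D_t+H\mu\ge\gamma^tP_*^t(D_0+H\mu)+\sum_{j<t}\gamma^jP_*^j\xi_{t-j}.$$

The first term tends to zero. At each state the summands are orthogonal, and the $j$-th has second moment at most $\gamma^{2j}v^2$. Finally $\sum_j\gamma^{2j}\le H$. □

### 3.3. The critical ensemble size

Our lower bounds use the tree of depth $d$. Its states are the words of length less than $d$ over the action set, together with an absorbing state where rewards and errors vanish. Action $a$ at the word $v$ leads to $va$, or to the absorbing state if $|va|=d$. We identify the pair $(v,a)$ with the word $e=va$ and call $|e|$ its level. The optimal value of the root is the maximum over paths of $\sum_{k=1}^d\gamma^{k-1}r(e_k)$.

An *instance* specifies rewards $r(e)$, constant biases $B(e)$, and laws for the errors $Z_t^i(e)$, which are drawn independently over $t,i,e$. For $t\ge d$, its *data* are

$$X^i(e)=r(e)+B(e)+Z^i_{t-|e|+1}(e).$$

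The law of $X$ does not depend on $t$.

**Lemma 3.** *Let a null instance have root value $v_0$ and data law $\mathbb P_0$. Let finitely many alternative instances have root values at least $v_0+\Delta$, where $\Delta>0$, and let $\mathbb P_1$ be a mixture of their data laws. If the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\delta$, then for every $j\ge1$,*

$$\mathrm{MSE}^*\ge\frac{\Delta^2}4(1-\delta),\qquad\mathrm{Loss}^*\ge\gamma^j\Delta\,(1-A^{-j}-\delta).$$

**Proof.** Fix a method and condition on its seed. The values at the absorbing state do not depend on the instance. If $e$ leads to $s'$, then

$$Q^i_{t-|e|+1}(e)=X^i(e)+\gamma V^i_{t-|e|}(s').$$

By induction from the leaves, every output at the root at iteration $t$ is a function of $X$, and this function is the same in all instances.

For every real $f$ we have $(f-v_0)^2+(v_0+\Delta-f)_+^2\ge\Delta^2/2$. Take $f=V_t(\text{root})$ and integrate against $\min(\mathbb P_0,\mathbb P_1)$, which has mass at least $1-\delta$. The null risk and the mean alternative risk then sum to at least $\Delta^2(1-\delta)/2$. Average over the seed. As there are finitely many instances, one of them has risk at least $\Delta^2(1-\delta)/4$ for infinitely many $t$.

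For the loss, attach $A^j$ copies of the tree below a complete tree of depth $j$ that has no rewards and no errors. Give one uniformly chosen copy an alternative drawn from the mixture, and give the other copies the null instance. For $t\ge d+j$, the same induction shows that the first $j$ actions of $\pi^{(t)}$ are determined by the data of the copies at iteration $t-j$.

If all copies were null, these actions would reach the chosen copy with probability $A^{-j}$. So they reach it with probability at most $A^{-j}+\delta$. Reaching any other copy loses at least $\gamma^j\Delta$. Finiteness of the family again gives the claim. □

**Theorem 1.** *For all $\gamma\in(0,1)$, $A\ge2$, $\sigma>0$ and $\lambda\ge0$, each of $\mathrm{MSE}^*$ and $\mathrm{Loss}^*$ is finite if and only if $n>n_*$.*

**Proof.** Let $n>n_*$ and use the minimum operation. Independence gives

$$\mathbb E(\min_iZ^i)_+^{2n}\le\prod_i\mathbb E(Z^i)^2\le\sigma^{2n},\qquad\|(\min_iZ^i)_-\|_2\le\sigma\sqrt n.\tag{7}$$

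So Lemma 1 applies with $p=2n$.

Now let $n\le n_*$, so that $A\gamma^{2n}\ge1$. Take $B=0$ and $M>\sqrt H$, and put

$$x_k=M\sigma\gamma^{-k},\qquad\rho_k=\gamma^{2k}/M^2.$$

In the null instance, each $X^i(e)$ at level $k$ equals $x_k$ with probability $\rho_k$ and is zero otherwise. Thus $r(e)=\rho_kx_k$, the variance is at most $\rho_kx_k^2=\sigma^2$, and $v_0\le\sigma H/M$.

The alternative indexed by a pair $e$ at level $k$ changes only that pair, giving it reward $x_k$ and no error. All rewards are nonnegative, so its root value is at least $\gamma^{k-1}x_k\ge M\sigma$.

Choose $k$ uniformly from $\{1,\dots,d\}$, and then $e$ uniformly at level $k$. The likelihood ratio is

$$L=\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1d\sum_{k=1}^d\ \sum_{|e|=k}A^{-k}\rho_k^{-n}\,\mathbf 1\{X^i(e)=x_k\text{ for all }i\}.$$

Its summands are independent under $\mathbb P_0$, so

$$\mathbb E_0(L-1)^2\le\frac1{d^2}\sum_kA^{-k}\rho_k^{-n}=\frac{M^{2n}}{d^2}\sum_k(A\gamma^{2n})^{-k}\le\frac{M^{2n}}d .$$

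Hence the total variation distance $\frac12\mathbb E_0|L-1|$ tends to zero as $d\to\infty$. Apply Lemma 3 with $\Delta=\sigma(M-H/M)$ and $j=1$, and let $M\to\infty$. □

Independence between critics cannot simply be dropped. If all critics may have the same error, this lower bound applies with $n$ replaced by $1$.

The construction uses large rewards. When rewards and errors are bounded, the same threshold governs the rate at which the error decreases.

**Theorem 2.** *Let $\lambda=0$, and restrict the supremum in the MSE to rewards in $[0,1]$ and errors with $|Z|\le1$. For fixed $n,A,\gamma$, as $\sigma\to0$,*

$$\mathrm{MSE}^*=\sigma^{2\min(1,\,n/n_*)+o(1)}.$$

**Proof.** For the minimum operation, (7) and $|Z|\le1$ give $\|W_+\|_p\le\sigma^{2n/p}$ for every $p\ge2n$. The upper bound follows from Lemma 1, with $p=2n$ if $n>n_*$ and with $p$ arbitrarily close to $2n_*$ otherwise.

For the lower bound, take $d=\lceil\log_A\sigma^{-2n}\rceil$ and put rewards and errors only at level $d$. Under the null, the data there are Bernoulli with mean $\sigma^2$. An alternative gives one uniformly chosen pair at level $d$ reward $1$ and no error. As above, $\mathbb E_0(L-1)^2\le A^{-d}\sigma^{-2n}\le1$, so we may take $\delta=1/2$. Moreover

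$$\Delta=\gamma^{d-1}(1-\sigma^2)\ge\sigma^{n/n_*}(1-\sigma^2).$$

These instances lie in the restricted class, so Lemma 3 gives $\mathrm{MSE}^*\ge\sigma^{2n/n_*}(1-\sigma^2)^2/8$.

Finally take $d=1$ and $\sigma\le1/2$, with zero data at all actions but one. At that action the data are uniform on $\{0,2\sigma\}$ under the null and equal to $2\sigma$ under the alternative. Then $\Delta=\sigma$ and $1-\delta=2^{-n}$, so $\mathrm{MSE}^*\ge2^{-n-2}\sigma^2$. □

### 3.4. Optimal estimation MSE via Guarded Huber Operation

We first analyze one backup. Underestimation has to be controlled only in mean and variance. Overestimation has to be controlled in a moment of order close to $2n$.

**Lemma 4.** *Let $\sigma=1$, and suppose that $\varepsilon=\sqrt\beta$ is below a sufficiently small absolute constant. Let $Z_1,\dots,Z_n$ be independent, with mean zero and variance at most $1$. Put $\widetilde W=\min\{J(Z),G(Z)\}$.*

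*(a) There is a function $Y$ of $Z$ with $Y\le\widetilde W$, $\mathbb EY\ge-\beta/6-C\beta^2$ and $\|Y\|_2\le C\beta$.*

*(b) For $\theta=n\beta/(1+2\varepsilon)$ and $1\le p\le2n-2$,*

$$\mathbb E\big(1+\theta\widetilde W/p\big)_+^p\le A^{2/3+11\varepsilon}.$$

**Proof.** We have $\tau=3/\beta$ and $n\ge\beta^{-2}=\varepsilon^{-4}$. Let $T=\frac1n\sum_iu(Z_i)$. By (3), $J\ge T$.

(a) Since $0\le h(z)\le z^2/2$, we have $-\beta/6\le\mathbb ET\le0$. Since $|u(z)|\le2|z|$, we have $\operatorname{Var}T\le4/n$. Thus $\mathbb ET^2\le5\beta^2$.

Put $\ell_k=3n^2/k^2$. If $1-G>x\ge0$, then for some $k\ge2$ at least $k$ errors lie below $-(\ell_k+x)$. By Chebyshev's inequality, independence and $\binom nk\le(en/k)^k$,

$$\begin{aligned}\mathbb E(1-G)_+^2&\le\sum_{k=2}^n\binom nk\int_0^\infty\frac{2x\,dx}{(\ell_k+x)^{2k}}\le\sum_{k=2}^n\binom nk\ell_k^{2-2k}\\&\le9\sum_{k=2}^n\Big(\frac e9\Big)^k\Big(\frac kn\Big)^{3k-4}\le\frac C{n^2}.\end{aligned}$$

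The last step uses $3k-4\ge2$. Take $Y=\min(T,1)-(1-G)_+$, which is at most both $T$ and $G$. The claims follow from $\min(T,1)\ge T-T^2/4$ and $|\min(T,1)|\le|T|$.

(b) *Step 1: exponential moments.* For all real $x$,

$$e^{x-x^2/6}\le1+x+x^2/3.\tag{8}$$

This is the inequality of [24]. To verify it, note that $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$, which has the sign of $x$.

Write $x=\beta z$. Then $\beta u(z)$ equals $x-x^2/6$ for $|x|\le3$, is constant for $x\ge3$, and is negative for $x\le-3$. The right side of (8) increases for $x\ge3$ and is at least $1$ for $x\le-3$. Hence $e^{\beta u(z)}\le1+x+x^2/3$ everywhere, and

$$\mathbb Ee^{n\beta T}\le(1+\beta^2/3)^n\le A^{2/3}.\tag{9}$$

Let $g=\frac1n\sum_ih'(Z_i)$. The number $\beta h'(z)$ is $x$ clipped to $[-3,3]$, and $e^x\le1+x+2x^2$ on that interval. The same reasoning gives $e^{\pm\beta h'(z)}\le1\pm x+2x^2$ everywhere. Therefore

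$$\mathbb Ee^{n\beta|g|}\le2(1+2\beta^2)^n\le A^5.\tag{10}$$

*Step 2: the typical event.* Let $N$ count the indices with $|Z_i|>\varepsilon\tau$, and let $E=\{N\le\varepsilon n\}$. On $E$ we have $|g|\le2\varepsilon\tau$.

Let $F(m)=\frac1n\sum_ih(Z_i-m)$. On $E$, at least half of these convex terms are quadratic throughout $|m|\le\tau/2$. On that interval,

$$F(m)\ge F(0)-gm+m^2/4\ge F(0)-g^2.$$

For $\varepsilon\le1/16$, the first inequality gives $F(\pm\tau/2)\ge F(0)$. By convexity, $F\ge F(0)$ outside the interval. Thus, on $E$,

$$J=T+\frac{F(0)-\min F}\tau\le T+\frac{g^2}\tau\le T+2\varepsilon|g|.$$

Now use $(1+x/p)_+^p\le e^x$, Hölder's inequality, (9) and (10). The event $E$ contributes at most

$$\mathbb Ee^{\theta(T+2\varepsilon|g|)}\le\big(A^{2/3}\big)^{1/(1+2\varepsilon)}\big(A^5\big)^{2\varepsilon/(1+2\varepsilon)}\le A^{2/3+10\varepsilon}.$$

*Step 3: atypical errors with moderate output.* We have $\mathbb P(|Z_i|>\varepsilon\tau)\le\varepsilon^2/9$. Hence

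$$\mathbb P(E^c)\le e^{-\varepsilon n}\,\mathbb Ee^N\le e^{-\varepsilon n+2n\varepsilon^2/9}\le e^{-\varepsilon n/2}.$$

As $\theta\le n\varepsilon^2$, the event $E^c\cap\{\widetilde W\le480\}$ contributes at most $e^{480n\varepsilon^2-\varepsilon n/2}\le e^{-\varepsilon n/4}$.

*Step 4: large output.* For each $k\ge2$ we have $G_+\le4(n/k)^2(1+|Z_{(k)}|)$. Multiply these $n-1$ inequalities, square, and use $n^{n-1}/n!\le e^{n-1}$. This gives

$$\mathbb EG_+^{2n-2}\le(4e^2)^{2n-2}\prod_{i=1}^n\mathbb E(1+|Z_i|)^2\le(4e^2)^{2n-2}4^n\le120^{2n-2}.$$

For $x\ge0$, the quantity $(1+x/p)^p$ increases with $p$. Also $\theta/(2n-2)\le\beta\le1/480$. So on $\{\widetilde W>480\}$, where $G>480$,

$$(1+\theta\widetilde W/p)^p\le(1+\beta G)^{2n-2}\le(G/240)^{2n-2}.$$

This event contributes at most $4^{1-n}$.

Since $n\ge\varepsilon^{-4}$, the contributions of Steps 3 and 4 sum to at most $\varepsilon\ln2\le A^\varepsilon-1$ for small $\varepsilon$. Adding Step 2 proves (b). □

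We can now prove the main result.

**Theorem 3.** *Let $H\ge H_0$, $A\ge2$ and $n\ge n_*+2$, and put*

$$\mathcal E=H\Big(\lambda+\sigma\sqrt{\frac{\ln A}{2n}}\Big),\qquad\eta=H^{-1/4}.$$

*Then*

$$(1-C\eta)\,\mathcal E^2\le\mathrm{MSE}^*\le\mathrm{MSE}(\mathrm{GHO})\le(1+C\eta)\,\mathcal E^2,$$

$$(1-C\eta)\,2\mathcal E\le\mathrm{Loss}^*\le\mathrm{Loss}(\mathrm{GHO})\le(1+C\eta)\,2\mathcal E.$$

*The lower bounds hold for every $n\ge1$, even if the errors $Z$ are known to be Gaussian.*

**Proof.** By scaling we may take $\sigma=1$, so that $\mathcal E=H(\lambda+\beta/2)$.

*Upper bounds.* Since $n\ge n_*$, we have $\beta^2\le4\ln(1/\gamma)\le8/H$. Hence $\varepsilon=O(\eta)$, and Lemma 4 applies conditionally on $\mathcal F_{t-1}$. Here $W_t=\widetilde W_t-\beta/3$. After adding $H\beta/3$, the processes in (6) satisfy (4) or (5) with $\widetilde W_t$ in place of $W_t$.

Take $p=2n_*+1$. Then $2\le p\le2n-2$ and $p=(1+O(1/H))H\ln A$. By Lemma 4(b), the hypothesis of Lemma 2(a) holds with

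$$y=p/\theta,\qquad K=y\,\gamma^{-1}A^{(2/3+11\varepsilon)/p}.$$

Using $\ln A=n\beta^2/2$, we obtain

$$y=\Big(\frac12+O(\eta)\Big)H\beta,\qquad\ln\frac Ky=\frac{5/3+O(\eta)}H,\qquad b=H(K-y)=\Big(\frac56+O(\eta)\Big)H\beta .$$

Moreover $K\sqrt{H^{2/p}-1}=O\big(H\beta\sqrt{\ln H/H}\big)=O(\eta H\beta)$. Since $5/6-1/3=1/2$, Lemma 2(a) gives

$$\limsup_t\big\|(V_t(s)-V^*(s)-\mathcal E)_+\big\|_2\le C\eta H\beta.\tag{11}$$

The same bound holds with $V^{\pi^{(t)}}$ in place of $V^*$.

Next apply Lemma 2(b) and Lemma 4(a), with $\mu=\beta/6+C\beta^2$ and $v=C\beta$. Since $1/6+1/3=1/2$,

$$\limsup_t\big\|(V_t(s)-V^*(s)+\mathcal E)_-\big\|_2\le CH\beta^2+C\beta\sqrt H\le C\eta H\beta.\tag{12}$$

Inequalities (11) and (12) give the MSE bound. The loss bound follows from $V^*-V^{\pi^{(t)}}=(V^*-V_t)+(V_t-V^{\pi^{(t)}})$.

*Lower bounds.* Put $\omega=1+\eta$ and $d_0=\lceil H^{3/4}\rceil$. Use a tree of depth $d>d_0$ with standard Gaussian errors. The null instance has $r=-\lambda$ and $B=\lambda$ at every pair of the tree. An alternative has $r=\lambda$ and $B=-\lambda$, with an extra reward $\beta/\omega$ at levels $d_0+1,\dots,d$ of one uniformly chosen path. The data have mean $\beta/\omega$ on those pairs and mean zero elsewhere. The gap between the root values is

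$$\Delta=2H\lambda(1-\gamma^d)+H(\beta/\omega)(\gamma^{d_0}-\gamma^d).$$

Since $\gamma^{d_0}\ge1-d_0/H$, we have $\Delta\ge(1-C\eta)\,2\mathcal E$ for large $d$.

For $|e|>d_0$, let $\zeta_e$ be the likelihood ratio of $N(\beta/\omega,1)^{\otimes n}$ to $N(0,1)^{\otimes n}$ at $X(e)$. For $|e|\le d_0$, let $\zeta_e=1$. Under $\mathbb P_0$ these variables are independent with mean one, and

$$\mathbb E_0\zeta_e^\omega\le\exp\Big(\frac{\omega(\omega-1)n\beta^2}{2\omega^2}\Big)=A^{\eta/\omega},\qquad\mathbb E_0|\zeta_e-1|^\omega\le4A^{\eta/\omega}.$$

Let $\Lambda_e$ be the product of $\zeta$ over the nonempty prefixes of $e$, and put $L_k=A^{-k}\sum_{|e|=k}\Lambda_e$. Then $L_{d_0}=1$ and $L_d=d\mathbb P_1/d\mathbb P_0$. Writing $e^-$ for $e$ without its last letter,

$$L_k-L_{k-1}=A^{-k}\sum_{|e|=k}\Lambda_{e^-}(\zeta_e-1).$$

The von Bahr–Esseen inequality [27] states that $\mathbb E|\sum_j\xi_j|^\omega\le2\sum_j\mathbb E|\xi_j|^\omega$ for independent centered $\xi_j$ and $1\le\omega\le2$. Applying it conditionally on the first $k-1$ levels gives

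$$\mathbb E_0|L_k-L_{k-1}|^\omega\le8A^{k(1-\omega)}A^{k\eta/\omega}=8A^{-k\eta^2/\omega}.$$

Therefore, uniformly in $d$,

$$\mathbb E_0|L_d-1|\le\sum_{k>d_0}8\cdot2^{-k\eta^2/4}\le C\sqrt H\,2^{-H^{1/4}/4}\le C\eta .$$

Lemma 3 with $j=\lceil\sqrt H\rceil$ gives both lower bounds. □

## 4. Comparison with existing operations

GHO uses the variance bound $\sigma^2$, whereas the usual operations need no scale parameter. Call an operation *scale-free* if $\Phi(cq)=c\Phi(q)$ for all $c\ge0$. Its *quorum* is the least number of critics that can raise its output:

$$\kappa=\min\{|I|:\Phi(\mathbf 1_I)>0\},$$

where $\mathbf 1_I$ is the indicator vector of $I\subseteq\{1,\dots,n\}$. A small quorum lets outliers through, while a large one causes underestimation when the errors are skewed.

**Theorem 4.** *Let $\Phi$ be a scale-free operation with quorum $\kappa$.*

*(a) $\mathrm{MSE}(\Phi)$ is finite if and only if $\kappa>n_*$.*

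*(b) If $H\ge H_0$, then $\mathrm{MSE}(\Phi)\ge\sigma^2H^2\kappa/(32n)$.*

*(c) Let $H\ge H_0$ and $4n_*\le m\le n$. RO applied to the averages of $m$ disjoint groups of $\lfloor n/m\rfloor$ critics satisfies $\sqrt{\mathrm{MSE}}\le H\big(\lambda+12\sigma\sqrt{m/n}\big)$.*

**Proof.** (a) Let $c$ be the $\kappa$-th largest coordinate of $z$, and let $I$ index the $\kappa-1$ largest. Then $z\le c\mathbf 1+c'\mathbf 1_I$ for some $c'\ge0$, and $\Phi(\mathbf 1_I)=0$. Hence $\min_iz_i\le\Phi(z)\le c$. It follows that

$$\mathbb E\,\Phi(Z)_+^{2\kappa}\le\sum_{|I|=\kappa}\prod_{i\in I}\mathbb EZ_i^2\le\binom n\kappa\sigma^{2\kappa},\qquad\|\Phi(Z)_-\|_2\le\sigma\sqrt n.\tag{13}$$

If $\kappa>n_*$, Lemma 1 applies with $p=2\kappa$.

If $\kappa\le n_*$, choose $I$ of size $\kappa$ with $\Phi(\mathbf 1_I)>0$, and use the null instance of Theorem 1. The estimate at the root is the maximum over paths of $\sum_k\gamma^{k-1}\Phi(X(e_k))$, and all terms are nonnegative. It is at least $M\sigma\Phi(\mathbf 1_I)$ as soon as some pair $e$ has $X^i(e)=x_{|e|}$ for all $i\in I$. The probability that no pair does is at most

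$$\exp\Big(-\sum_{k\le d}A^k\rho_k^\kappa\Big)\le\exp(-dM^{-2\kappa}).$$

The true value is at most $\sigma H/M$. Let $d\to\infty$ and then $M\to\infty$.

(b) By (a) we may assume $\kappa>n_*$. Use a chain of $\lceil H\rceil$ states that ends in the absorbing state. Rewards and biases are zero, and all actions at a state have the same successor and the same errors. Let $\rho=\kappa/(4n)$ and $Z^i=\sigma(\xi^i-\rho)/\sqrt\rho$, with independent Bernoulli$(\rho)$ variables $\xi^i$.

If $\sum_i\xi^i<\kappa$, then $\Phi(Z)=-\sigma\sqrt\rho$. The opposite event has probability at most $e^{(e-1)n\rho-\kappa}\le e^{-\kappa/2}$. For $H\ge H_0$ we have $\lceil H\rceil e^{-n_*/2}\le1/2$. So for $t\ge\lceil H\rceil$, with probability at least $1/2$, the estimate at the first state equals

$$-\sigma\sqrt\rho\,H(1-\gamma^{\lceil H\rceil})\le-\sigma\sqrt\rho\,H/2.$$

The true value is zero, which proves (b).

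(c) The group averages of the errors are conditionally independent, with variance at most $\sigma_1^2=2\sigma^2m/n$. RO on $m$ inputs has quorum $\lfloor m/2\rfloor+1$. With $p=2(\lfloor m/2\rfloor+1)>m$, the first bound in (13) gives $\|W_+\|_p\le2\sigma_1$. At least $\lfloor m/2\rfloor$ inputs are at most $W$, so

$$\mathbb EW_-^2\le m\sigma_1^2/\lfloor m/2\rfloor\le3\sigma_1^2.$$

Since $p\ge4n_*$, we have $A^{-1/p}-\gamma\ge\sqrt\gamma-\gamma\ge1/(3H)$. Lemma 1 gives $\sqrt{\mathrm{MSE}}\le H\lambda+8H\sigma_1$. □

Parts (a) and (b), together with part (c) at $m=\lceil4n_*\rceil$ and at $m=n$, give the following.

**Corollary 1.** *Let $\lambda=0$, $H\ge H_0$ and $n\ge4n_*$. The infimum of the MSE over scale-free operations is $\Theta(\sigma^2H^3\ln A/n)$. The MSE of RO itself is $\Theta(\sigma^2H^2)$.*

**Table 1.** Worst-case MSE for $\lambda=0$ and large $H$.

| Operation | Quorum | Finite MSE | MSE for $n\ge4n_*$ |
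|---|---|---|---|
| Average, or a mixture with positive weight on an average | $1$ | never | $\infty$ |
| Minimum | $n$ | iff $n>n_*$ | at least $\sigma^2H^2/32$ |
| RO | $\lfloor n/2\rfloor+1$ | iff $\lfloor n/2\rfloor+1>n_*$ | $\Theta(\sigma^2H^2)$ |
| RO on $\lceil4n_*\rceil$ group averages | $\Theta(n_*)$ | if $n\ge4n_*$ | $\Theta(\sigma^2H^3\ln A/n)$ |
| GHO | not scale-free | if $n\ge n_*+2$ | $(1+o(1))\,\sigma^2H^2\ln A/(2n)$ |

The table supports the emphasis that [1] places on outliers. RO becomes finite at about twice the least possible ensemble size, while averaging never does. However, the vanishing MSE obtained in [1] for uniform errors does not extend to arbitrary distributions. For $\gamma=0.99$ and $A=18$ we have $n_*\approx143.8$, so a finite worst-case MSE requires 144 critics with the minimum and 286 with RO. Guarantees for smaller ensembles in this model must use further structure, such as light tails or a limited number of states.

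## 5. Conclusion

We have determined what bounds on the bias and variance of independent critics imply for the learned value. With at most $\ln A/(2\ln(1/\gamma))$ critics, no method has a finite worst-case MSE. From two critics beyond that threshold, the optimal root MSE is asymptotically $H(\lambda+\sigma\sqrt{\ln A/(2n)})$ and the optimal policy loss is twice this value. GHO attains both.

The results are worst-case statements about model (1), and the hard MDPs are exponentially large in their depth. The leading constant is asymptotic in $H$, and we have not optimized $C$ and $H_0$ or tested GHO empirically. Two questions remain open: the exact MSE for the at most two ensemble sizes strictly between $n_*$ and $n_*+2$, and whether reusing critics from earlier iterations can lower the threshold.
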